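# The Memory Cost of Sample Quantiles in Online Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced inverse regression ordinarily cuts the response at its sample quantiles. The online version fixes the slices in advance, because sample quantiles keep moving and past observations cannot be reassigned. We determine the memory needed to remove this restriction. After $n$ observations, an online learner with $b$ bits can reproduce the subspace of the batch learner to within order $n^{-3/4}\{(\log n)/b\}^{1/2}$, and no learner can do better. The two bounds match up to constants, at every regular distribution, for $C\log^3 n\le b\le n^{1/2-\eta}$. The lower bound persists when the learner knows the distribution and stores all responses free of charge, so it does not come from the difficulty of locating a quantile. Slightly beyond $n^{1/2}$ bits, the batch answer can be recovered up to round-off. Our main tool is an entropy inequality with a sharp constant: one pass over $T$ Gaussian vectors with $b$ bits retains at most about $2b/\log_2T$ coordinates' worth of their sum.

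**Keywords:** Concomitants, dimension reduction, memory constraint, online learning, sample quantiles, sliced inverse regression.

## 1. Introduction

Many regression problems have a response $Y\in\mathbb R$ that depends on the covariates $\mathbf x\in\mathbb R^p$ through a few linear combinations. Sufficient dimension reduction expresses this as
$$Y\perp\!\!\!\perp \mathbf x\mid \mathbf B^\top\mathbf x, \tag{1}$$
and aims at the smallest column space of such a matrix $\mathbf B$. Sliced inverse regression (Li, 1991) sorts the data by $Y$, forms $H$ slices of equal size, and estimates this space from the slice means of $\mathbf x$. Zhu and Ng (1995) studied its asymptotics.

Cai, Li and Zhu (2020) adapted the method to data streams, and sparse and kernel versions followed (Cheng et al., 2020; Cui et al., 2023). To make the kernel matrix updatable, Cai et al. replaced the sample quantiles by cutting points chosen beforehand. In their data analysis they then judged the online learner by its distance from the classic batch learner. This raises a question that, to our knowledge, has not been studied. *How close can an online learner come to the batch learner, sample quantiles included, with a given amount of memory?*

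We answer it in two steps. First, we construct a learner that needs no pre-specified slices. It keeps covariate sums on grids that contract around the moving quantiles, and attains the distance $n^{-3/4}\{(\log n)/b\}^{1/2}$ with $b$ bits. Second, we show that this order, including the logarithm, is optimal at each fixed regular distribution. The exponent $3/4$ has the same origin as in Bahadur (1966) and Kiefer (1967): about $n^{1/2}$ observations lie between a quantile and its estimate, and their sum fluctuates by $n^{1/4}$.

The closest algorithmic work concerns selection in randomly ordered streams. Munro and Paterson (1980) showed that order $n^{1/2}$ stored items are necessary and sufficient to find the exact median in one pass. Guha and McGregor (2009) and McGregor and Valiant (2012) studied approximate selection, and Karnin et al. (2016) treated arbitrary orders. These results locate a cutting point. Sliced inverse regression needs the sum of the covariates on one side of it, which is a partial sum of concomitants (Bhattacharya, 1974). Our lower bound holds even when all responses are stored, which makes selection trivial.

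The closest lower bounds concern the coin problem. Braverman, Garg and Woodruff (2020) proved that approximating a sum of $T$ random signs needs order $\log T$ bits, and extended this to many counters. The multi-pass version in Braverman et al. (2024, Theorem 1.4) allows $T^c$ counters for a small constant $c$. Our application needs the number of counters to be an arbitrary power of $T$. For one pass and Gaussian increments, we prove an inequality with no restriction on this number and with the best leading constant. The different problem of estimating a population parameter with limited memory is discussed by Berg et al. (2023) and Wu et al. (2026).

Section 2 presents the learner and the bounds. Section 3 illustrates them, and Section 4 records their scope. The appendices contain the proofs.

## 2. Online Sliced Inverse Regression with Sample Quantiles

We begin with the batch learner. Throughout, $p$ and $H\ge2$ are fixed, $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ is the natural logarithm. Let $q_h$ be the $h/H$ quantile of $Y$, with $q_0=-\infty$ and $q_H=\infty$. Put $\boldsymbol\Sigma=\operatorname{cov}(\mathbf x)$ and
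$$\mathbf m_h=\boldsymbol\Sigma^{-1}\mathbb E\{(\mathbf x-\mathbb E\mathbf x)\mathbb 1(q_{h-1}<Y\le q_h)\},\qquad \mathbf M=\sum_{h=1}^H\mathbf m_h\mathbf m_h^\top .$$

Given $n$ observations, let $r_h=\lfloor nh/H\rfloor$. Let $\widehat q_h$ be the $r_h$-th smallest response, and let $\mathbf s_h$ be the sum of the covariates attached to the $r_h$ smallest responses. With the sample mean $\overline{\mathbf x}$ and $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_i(\mathbf x_i-\overline{\mathbf x})(\mathbf x_i-\overline{\mathbf x})^\top$, define
$$\widehat{\mathbf m}_h=n^{-1}\widehat{\boldsymbol\Sigma}^{-1}\{\mathbf s_h-\mathbf s_{h-1}-(r_h-r_{h-1})\overline{\mathbf x}\},\qquad \widehat{\mathbf M}=\sum_{h=1}^H\widehat{\mathbf m}_h\widehat{\mathbf m}_h^\top. \tag{2}$$
The batch learner returns the projection $\widehat{\mathbf P}_n$ onto the $K$ leading eigenvectors of $\widehat{\mathbf M}$. When $H$ divides $n$, the matrix $H\widehat{\mathbf M}$ is the classic sample kernel in Section 2 of Cai et al. (2020).

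A *learner with $b$ bits* has a state with at most $2^b$ values. Starting from a fixed state, it computes
$$Z_t=F_t(Z_{t-1},\mathbf x_t,Y_t,\omega),\qquad \widetilde{\mathbf P}_n=F_{\rm out}(Z_n,\omega),$$
where $\omega$ is an independent random seed. The maps are arbitrary measurable functions and may depend on $n$. We call $\|\widetilde{\mathbf P}_n-\widehat{\mathbf P}_n\|$ the *discrepancy* of the learner.

### 2.1 Online Update for the Slices

Epoch $k=0,1,\ldots$ consists of the times $4^k\le t<4^{k+1}$. It has a resolution $\nu_k\in\{1,2,4,\ldots\}$ and, for each $h<H$, a grid with a center $\bar q_k$. We suppress $h$ in this notation.

For $i=0,\ldots,2k$, the $i$-th shell of the grid is
$$\{y:\ 2^i-1\le 2^k|y-\bar q_k|\le 2^{i+1}-1\}.$$
On each side of the center, this shell is divided into $\max(4,2^{-i}\nu_k)$ equal cells, open on the left and closed on the right. Two unbounded cells cover the rest of the line. The grid has $O(\nu_k+k+1)$ cells. If $|y-\bar q_k|<2^k$ and $D=2^k|y-\bar q_k|$, the cell containing $y$ has width at most
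$$2^{-k}\min\{(1+D)/4,\ (1+D)^2/\nu_k\}. \tag{3}$$
We write $\kappa=\lfloor\log_4n\rfloor$ for the epoch of time $n$.

**Algorithm 1** Online sliced inverse regression with moving slices

1. Set $\bar q_0=0$ for each $h<H$.
2. When $(\mathbf x_t,Y_t)$ arrives in epoch $k$:
   - (a) Truncate the entries of $\mathbf x_t$ to $[-4^k,4^k]$ and round them to multiples of $16^{-k}$. Update $\sum\mathbf x_t$ and $\sum\mathbf x_t\mathbf x_t^\top$.
   - (b) For each $h$, add $1$ and $\mathbf x_t$ to the count and the sum of the current cell containing $Y_t$.
   - (c) If the epoch ends, find for each $h$ the cell containing its $\lceil3\cdot4^kh/H\rceil$-th smallest response. Let $\bar q_{k+1}$ be the endpoint of that cell nearer to $\bar q_k$. Keep the old grids.
3. To report at time $n$, do the following for each $h<H$:
   - (a) Assign to every observation the right endpoint of its cell. Let $\widetilde y$ be the $r_h$-th smallest assigned value, and let $\mathcal A$ be the set of observations with value below $\widetilde y$.
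   - (b) Let $\widehat{\boldsymbol\mu}$ be the mean covariate in shell $0$ of epoch $\kappa-1$, or zero if there is none. Put
$$\widetilde{\mathbf s}_h=\sum_{i\in\mathcal A}\mathbf x_i+(r_h-|\mathcal A|)\widehat{\boldsymbol\mu}. \tag{4}$$
4. Use $\widetilde{\mathbf s}_h$ in (2) and output the leading rank-$K$ eigenprojection $\widetilde{\mathbf P}_n$.

Since $\mathcal A$ is a union of whole cells, Step 3 uses only stored quantities. The second term of (4) corrects the mean contribution of the misplaced observations, so that only their fluctuation remains. Steps 2(a) and 2(b) take $O(p^2+Hp)$ arithmetic operations at any resolution.

We use the following conditions.

(C1) The observations are independent and identically distributed, $\mathbb E\|\mathbf x\|^4<\infty$, $\boldsymbol\Sigma$ is nonsingular, and $\mathbf M$ has rank $K$ with $1\le K<p$.

(C2) $Y$ has a bounded density that is continuous and positive at $q_1,\ldots,q_{H-1}$. Near these points, $\boldsymbol\mu(y)=\mathbb E(\mathbf x\mid Y=y)$ is Lipschitz and $\mathbb E(\|\mathbf x\|^4\mid Y=y)$ is bounded.

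(C3) For some unit vector $\mathbf a$ with $\mathbf M\mathbf a=\mathbf 0$, the variance $\operatorname{var}(\mathbf a^\top\boldsymbol\Sigma^{-1}\mathbf x\mid Y=y)$ is bounded away from zero near these points.

Condition (C3) enters only the lower bound. It is automatic under (1) for normal covariates and $\operatorname{rank}(\mathbf B)<p$. Indeed, if $\mathbf a^\top\mathbf B=\mathbf 0$, then $\mathbf a^\top\boldsymbol\Sigma^{-1}\mathbf x$ is independent of $Y$. The usual linearity condition is not needed, because our target is the batch output.

**Theorem 1** *Assume (C1) and (C2), and fix $\rho\in(1/2,1)$. Let $\nu=\nu(n)\to\infty$ satisfy $\nu\le n^{1/2}(\log n)^{-12}$. Suppose that $\rho^{\kappa-k}\nu\le\nu_k\le n$ for $k\le\kappa$. Then Algorithm 1 uses $O\{(\sum_{k\le\kappa}\nu_k+\log^2n)\log n\}$ bits, and*
$$\|\widetilde{\mathbf P}_n-\widehat{\mathbf P}_n\|=O_p(n^{-3/4}\nu^{-1/2}).$$

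In particular, the online and batch learners have the same root-$n$ limiting behavior, although no cutting points are supplied.

The horizon need not be known. For $0<\gamma<1/2$, let $\nu_k$ be the smallest member of $\{1,2,4,\ldots\}$ that is at least $4^{\gamma k}/(k+1)$. Theorem 1 applies with $\rho=4^{-\gamma}$ and $\nu=4^{\gamma\kappa}/(\kappa+1)$. A single learner then uses $O(n^\gamma)$ bits at time $n$ and has discrepancy $O_p\{n^{-3/4-\gamma/2}(\log n)^{1/2}\}$.

### 2.2 A Lower Bound for All Online Learners

**Theorem 2** *Assume (C1)–(C3). There are constants $c>0$ and $n_0$, depending only on $H$ and the distribution of $(\mathbf x,Y)$, with the following property. For $n\ge n_0$, every learner with an integer number $1\le b\le cn^{1/2}$ of bits satisfies*
$$\Pr\left[\|\widetilde{\mathbf P}_n-\widehat{\mathbf P}_n\|\ge c\,n^{-3/4}\min\left\{1,\frac{\log(n^{1/2}/b)}{b}\right\}^{1/2}\right]\ge c.$$
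*This remains true if the maps of the learner depend on the distribution and on all responses observed so far.*

Now take $\rho=3/4$ in Theorem 1, let $\nu$ be a small multiple of $b/\log n$, and use the smallest admissible $\nu_k$. Then $\sum_k\nu_k=O(\nu+\log n)$, and the two theorems give our main conclusion.

**Corollary 3** *Assume (C1)–(C3) and fix $\eta>0$. For a sufficiently large constant $C$ and $C\log^3n\le b\le n^{1/2-\eta}$, the optimal order of the discrepancy is*
$$\varepsilon_{n,b}=n^{-3/4}\left(\frac{\log n}{b}\right)^{1/2}.$$
*That is, Algorithm 1 attains $O_p(\varepsilon_{n,b})$ with $b$ bits, and no sequence of learners with $b$ bits attains $o_p(\varepsilon_{n,b})$.*

To obtain the logarithm, we must use the memory constraint throughout the stream. The next lemma does this.

**Lemma 4** *Let $D_1,\ldots,D_T$, $T\ge2$, be independent random elements, and let $\mathbf g_t\sim N(\mathbf 0,\mathbf I_d)$ be a function of $D_t$. Let $Z_0$ be constant, and let each $Z_t$ be a function of $(Z_{t-1},D_t)$ with at most $2^b$ values. Then*
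$$\frac1T\,\mathbb E\Big\|\mathbb E\Big(\sum_{t=1}^T\mathbf g_t\,\Big|\,Z_T\Big)\Big\|^2\le\frac{2b}{\log_2T}+\frac{2d}{\log T}. \tag{5}$$

The coefficient of $b$ is sharp. Round each increment to the nearest multiple of $1/\log T$, and keep each coordinate of the sum modulo a grid multiple of order $T^{1/2}\log T$. This takes $d\{\frac12\log_2T+O(\log\log T)\}$ bits and recovers the sum with mean squared error $o(dT)$. Both sides of (5) are then $\{1+o(1)\}d$.

Measuring progress by the variance that the state explains is an idea of Braverman et al. (2020). We combine it with entropy after Gaussian smoothing, whose regularity has been exploited in another setting by Polyanskiy and Wu (2016). The additional step is to raise the smoothing variance by one at each step backward in time.

### 2.3 An Extension to Larger Memory

By Theorem 2, the discrepancy is at least of order $n^{-1}$ as long as $b\le cn^{1/2}$. A polylogarithmic factor more memory removes this barrier. Following the idea of Munro and Paterson (1980), one can then keep the observations near each cutting point individually.

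**Proposition 5** *Assume (C1) and (C2). For each fixed $\alpha>0$, some learner with $O(n^{1/2}\log^4n)$ bits has discrepancy $O_p(n^{-\alpha})$.*

## 3. An Illustration

Consider $Y=X_1+X_2+\varepsilon$, with standard normal $\mathbf x\in\mathbb R^{20}$ and independent standard normal $\varepsilon$. This is the first simulation model of Cai et al. (2020). Joint normality gives (C1)–(C3) with $K=1$. Table 1 lists the consequences of our results; its entries are theoretical orders, not simulation output.

Table 1: The best discrepancy at different memory sizes.

| bits | order of the discrepancy |
|---|---|
| $O(\log n)$ | at least $n^{-3/4}$ |
| $(\log n)^a$, $a>3$ | $n^{-3/4}(\log n)^{-(a-1)/2}$ |
| $n^\gamma$, $0<\gamma<1/2$ | $n^{-3/4-\gamma/2}(\log n)^{1/2}$ |
| $cn^{1/2}$, $c$ small | at least $n^{-1}$ |
| $n^{1/2}\log^5n$ | below any prescribed power of $n^{-1}$ |

The first row covers both algorithms of Cai et al. when they use numbers with $O(\log n)$ bits. It applies to every choice of step sizes and cutting points, including the true population quantiles.

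## 4. Concluding Remarks

Online sliced inverse regression does not need pre-specified slices. Polylogarithmic memory already makes the distance from the batch learner negligible relative to $n^{-1/2}$. Beyond that, halving the distance takes a fourfold increase of memory in the rate of Corollary 3, until the threshold near $n^{1/2}$ bits.

These results concern fidelity to the batch learner, and imply no loss of first-order statistical efficiency. We have kept $p$ and $H$ fixed. We have not matched the bounds below order $\log^3n$ bits or in the range $n^{1/2+o(1)}$.

## Appendix A. Technical Lemmas

In the appendices, $c$ and $C$ denote positive constants that may change from line to line.

*Proof of Lemma 4* Let $\mathbf v_t=\mathbb E(\mathbf g_1+\cdots+\mathbf g_t\mid Z_t)$ and $V_t=\mathbb E\|\mathbf v_t\|^2$, with $V_0=0$. Put $\mathbf w_t=\mathbf v_{t-1}+\mathbf g_t$. By independence, $\mathbf w_t$ is the conditional mean of $\mathbf g_1+\cdots+\mathbf g_t$ given $(Z_{t-1},D_t)$. Hence $\mathbf v_t=\mathbb E(\mathbf w_t\mid Z_t)$, and
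$$\ell_t:=\mathbb E\|\mathbf w_t-\mathbf v_t\|^2=d-(V_t-V_{t-1})\ge0. \tag{6}$$

Let $\mathbf z$ be an independent standard normal vector, and let $\mathcal H_t(j)$ be the differential entropy of $\mathbf v_t+\sqrt j\,\mathbf z$. Since $\mathbf g_t$ is Gaussian and independent of $\mathbf v_{t-1}$, the entropy of $\mathbf w_t+\sqrt j\,\mathbf z$ is $\mathcal H_{t-1}(j+1)$.

Write the density of $\mathbf v_t+\sqrt j\,\mathbf z$ as $e^{-\varphi}$. It is a finite Gaussian mixture, so $\|\mathbf u\|^2/(2j)-\varphi(\mathbf u)$ is the logarithm of a sum of exponentials of affine functions. Such a function is convex, and therefore $\nabla^2\varphi\preceq\mathbf I/j$. Also, $\nabla\varphi$ grows at most linearly. Gibbs' inequality and Taylor's formula give
$$\begin{aligned}
\mathcal H_{t-1}(j+1)&\le\mathbb E\varphi(\mathbf w_t+\sqrt j\,\mathbf z)\\
&\le\mathcal H_t(j)+\mathbb E\{\nabla\varphi(\mathbf v_t+\sqrt j\,\mathbf z)^\top(\mathbf w_t-\mathbf v_t)\}+\frac{\ell_t}{2j}.
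\end{aligned}$$
The middle term vanishes on conditioning on $(Z_t,\mathbf z)$. Iteration yields
$$\mathcal H_0(t+1)\le\mathcal H_t(1)+\sum_{j=1}^t\frac{\ell_{t+1-j}}{2j}.$$

Here $\mathcal H_0(t+1)=(d/2)\log\{2\pi e(t+1)\}$. Since $\mathbf v_t$ has at most $2^b$ values, $\mathcal H_t(1)\le b\log2+(d/2)\log(2\pi e)$. Substituting (6) and using $\sum_{j\le t}j^{-1}\le1+\log(t+1)$, we obtain
$$\sum_{j=1}^t\frac{V_{t+1-j}-V_{t-j}}{j}\le2b\log2+d.$$
Summing over $t\le T$ gives
$$\sum_{j=1}^T\frac{V_{T+1-j}}j\le T(2b\log2+d).$$
By (6), $V_{T+1-j}\ge V_T-jd$. The left side is thus at least $V_T\log T-Td$, which proves (5). ■

The next lemma controls the grid centers. Put $k_0=\lceil3\log_2\kappa\rceil$.

**Lemma 6** *Assume (C1) and (C2). For each $h<H$, uniformly over the resolutions,*
$$\max_{k_0\le k\le\kappa}\frac{2^k|\bar q_k-q_h|}{1+\kappa-k}=O_p(1).$$

*Proof* Let $\theta_k$ be the order statistic in Step 2(c). Put $\zeta_k=2^k|\theta_k-q_h|$ and $e_k=2^k|\bar q_k-q_h|$. By (C2) and Hoeffding's inequality,
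$$\Pr(\zeta_k>u)\le2e^{-cu^2},\qquad 0<u\le c2^k. \tag{7}$$
The Borel–Cantelli lemma gives $\zeta_k=O(k)$ and $\Theta:=\sup_k|\theta_k|<\infty$ almost surely.

The center $\bar q_{k+1}$ lies between $\bar q_k$ and $\theta_k$, so $|\bar q_k|\le\Theta$ for all $k$. Let $k_*$ be the first index with $2^{k_*}>2\Theta$. For $k\ge k_*$, the first bound in (3) gives
$$e_{k+1}\le2\zeta_k+(1+e_k+\zeta_k)/2\le e_k/2+3\zeta_k+1.$$
Consequently, whatever the resolutions,
$$e_k\le2^{2k_*-k}(\Theta+|q_h|)+\sum_{j<k}2^{j+1-k}(3\zeta_j+1),\qquad k\ge k_*.$$
Uniformly in $k\ge k_0$, the first term and the part of the sum with $j<k_0/2$ tend to zero almost surely. By (7) and a union bound, $\max_{k_0/2\le j<\kappa}\zeta_j/(\kappa-j)=O_p(1)$. The claim follows because $\sum_{j<k}2^{j+1-k}(\kappa-j)\le C(1+\kappa-k)$. ■

We use the following consequence of the theorem of Davis and Kahan (1970). Since $\mathbf M$ has rank $K$, the leading rank-$K$ eigenprojection is Lipschitz on a neighborhood of $\mathbf M$ among symmetric matrices.

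**Lemma 7** *Assume (C1) and (C2). Then $\widehat{\mathbf M}-\mathbf M=O_p(n^{-1/2})$. Suppose further that $\mathbb E\mathbf x=\mathbf 0$, and let $\mathbf a,\boldsymbol\beta$ be unit vectors with $\mathbf M\mathbf a=\mathbf 0$ and $\mathbf M\boldsymbol\beta=\lambda\boldsymbol\beta$, $\lambda>0$. Put $\psi_h=\mathbf m_h^\top\boldsymbol\beta/\lambda$ and $W_i=\mathbf a^\top\boldsymbol\Sigma^{-1}\mathbf x_i$, and let $h(i)$ be the batch slice of observation $i$. Then the $\psi_h$ are not all equal, and*
$$n\,\mathbf a^\top\widehat{\mathbf P}_n\boldsymbol\beta=\Phi+O_p(1),\qquad \Phi:=\sum_{i=1}^nW_i(\psi_{h(i)}-\boldsymbol\beta^\top\mathbf x_i). \tag{8}$$

*Proof* Let $\mathbf m$ and $\widehat{\mathbf m}$ have columns $\mathbf m_h$ and $\widehat{\mathbf m}_h$, and put $\boldsymbol\Delta=\widehat{\mathbf m}-\mathbf m$. We have $\widehat q_h-q_h=O_p(n^{-1/2})$ for $0<h<H$. For fixed $A$, the sum $\sum_i\|\mathbf x_i\|\mathbb 1(|Y_i-q_h|\le An^{-1/2})$ has mean $O(n^{1/2})$. Replacing $\widehat q_h$ by $q_h$ therefore changes $\mathbf s_h$ by $O_p(n^{1/2})$. The central limit theorem gives $\boldsymbol\Delta=O_p(n^{-1/2})$, and hence the first assertion.

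Write $\boldsymbol\psi=(\psi_1,\ldots,\psi_H)^\top$. Then $\mathbf m\boldsymbol\psi=\boldsymbol\beta\ne\mathbf 0$, while $\sum_h\mathbf m_h=\mathbf 0$ implies $\sum_h\psi_h=0$. So the $\psi_h$ are not all equal.

The $(K+1)$-th singular value of $\widehat{\mathbf m}$ is at most $\|\boldsymbol\Delta\|$. Thus
$$\|(\mathbf I-\widehat{\mathbf P}_n)\widehat{\mathbf m}\boldsymbol\psi\|=\lambda^{-1}\|(\mathbf I-\widehat{\mathbf P}_n)\widehat{\mathbf m}(\widehat{\mathbf m}-\boldsymbol\Delta)^\top\boldsymbol\beta\|\le2\|\boldsymbol\Delta\|^2/\lambda.$$
Also $\widehat{\mathbf P}_n\mathbf a=O_p(n^{-1/2})$. Since $\boldsymbol\beta=\widehat{\mathbf m}\boldsymbol\psi-\boldsymbol\Delta\boldsymbol\psi$ and $\mathbf a^\top\boldsymbol\beta=0$, it follows that
$$\mathbf a^\top\widehat{\mathbf P}_n\boldsymbol\beta=\mathbf a^\top(\widehat{\mathbf m}\boldsymbol\psi-\boldsymbol\beta)+O_p(n^{-1}).$$
By (2),
$$\widehat{\mathbf m}\boldsymbol\psi-\boldsymbol\beta=\widehat{\boldsymbol\Sigma}^{-1}n^{-1}\sum_i(\mathbf x_i-\overline{\mathbf x})(\psi_{h(i)}-\boldsymbol\beta^\top\mathbf x_i).$$
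This vector is $O_p(n^{-1/2})$, so replacing $\widehat{\boldsymbol\Sigma}$ by $\boldsymbol\Sigma$ costs $O_p(n^{-1})$. Deleting $\overline{\mathbf x}$ has the same cost, because $\sum_i\psi_{h(i)}=O(1)$ and $\overline{\mathbf x}=O_p(n^{-1/2})$. ■

## Appendix B: Proof of Theorem 1

Every stored count, center and sum needs $O(\log n)$ bits. There are $O(\sum_k\nu_k+\kappa^2)$ of them, which gives the memory bound.

Almost surely, only finitely many covariates are truncated, and $\sum_k16^{-k}\sum_{t\in\text{epoch }k}(1+\|\mathbf x_t\|)<\infty$. Step 2(a) therefore changes all sums of covariates, and of their products, by an almost surely bounded amount. This contributes $O_p(n^{-1})$ to the discrepancy, and we ignore it below.

Put $L=n^{1/2}/\nu$, so that $L=o(n^{1/2})$ and $\kappa^6=O(L^{1/2})$. By (2), Lemma 7 and the Lipschitz property of the eigenprojection, it suffices to show
$$\widetilde{\mathbf s}_h-\mathbf s_h=O_p(L^{1/2}). \tag{9}$$
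Fix $h$, and write $q,\widehat q,r$ for $q_h,\widehat q_h,r_h$. Call an observation *early* if its epoch is below $k_0$, and *late* otherwise. There are $O(\kappa^6)$ early observations.

**Step 1: the relevant cells are narrow.** For $A\ge1$, put $y_+=q+An^{-1/2}$. Consider the event on which
$$|\widehat q-q|\le An^{-1/2},\qquad \#\{i:Y_i\le y_+\}\ge r+n^{1/2},$$
and the maximum in Lemma 6 is at most $A$. For large $A$ and $n$, its probability is arbitrarily close to one. It is enough to prove (9) on this event, with $A$ fixed.

By (3), for $|y-q|\le An^{-1/2}$ and $k_0\le k\le\kappa$, the cell of epoch $k$ containing $y$ has width at most the deterministic number
$$w_k=9A^2(1+\kappa-k)^22^{-k}/\nu_k.$$
Since $2\rho>1$ and $2^{k_0}\ge\kappa^3$, over this range of $k$ we have
$$\sum_k4^kw_k=O(L),\qquad\sum_k4^kw_k^2=O(\kappa^5),\qquad\max_kw_k\to0. \tag{10}$$

Let $J(y)$ count the observations whose cell contains $y$. A late observation of epoch $k$ counted by $J(y_+)$ has $|Y_i-y_+|\le w_k$. Since the density is bounded, (10) gives $J(y_+)=O_p(L)$.

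The quantile $\widehat q$ equals $Y_i$ with probability $1/n$. Otherwise it is the $(r-1)$-th or $r$-th smallest of the other responses, which are independent of $Y_i$. Hence
$$\Pr(|Y_i-\widehat q|\le w)\le n^{-1}+Cw, \tag{11}$$
and $J(\widehat q)=O_p(L)$ as well.

**Step 2: few observations are misplaced.** Let $\mathcal T=\{i:Y_i\le\widehat q\}$. By construction, $\widetilde y\ge\widehat q$ and $|\mathcal A|<r=|\mathcal T|$. If $i\in\mathcal T\setminus\mathcal A$, then $Y_i\le\widehat q$ and the right endpoint of its cell is at least $\widehat q$. That cell contains $\widehat q$. The symmetric difference $\mathcal D$ of $\mathcal T$ and $\mathcal A$ therefore satisfies
$$|\mathcal D|\le2|\mathcal T\setminus\mathcal A|\le2J(\widehat q)=O_p(L).$$

At least $r+n^{1/2}-J(y_+)$ assigned endpoints are at most $y_+$. Thus $\widetilde y\le y_+$ outside an event of vanishing probability, and then every $i\in\mathcal A\setminus\mathcal T$ has $\widehat q<Y_i\le y_+$. Every late $i\in\mathcal D$, of epoch $k$ say, consequently satisfies
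$$|Y_i-q|\le An^{-1/2}+w_k\mathbb 1(|Y_i-\widehat q|\le w_k).$$
These responses lie in the neighborhood specified by (C2). By (10) and (11), their distances from $q$ sum to $O_p(\kappa^5)$.

**Step 3: the misplaced covariates mostly cancel.** Let $\sigma_i=1$ on $\mathcal T\setminus\mathcal A$ and $\sigma_i=-1$ on $\mathcal A\setminus\mathcal T$. Formula (4) gives
$$\mathbf s_h-\widetilde{\mathbf s}_h=\sum_{i\in\mathcal D}\sigma_i(\mathbf x_i-\widehat{\boldsymbol\mu}).$$
All grids, sets and signs are functions of the responses. Given the responses, the vectors $\mathbf x_i-\boldsymbol\mu(Y_i)$ are independent and centered.

The center $\bar q_{\kappa-1}$ is independent of epoch $\kappa-1$ and lies within $O(n^{-1/2})$ of $q$. By binomial concentration, $\widehat{\boldsymbol\mu}$ averages order $n^{1/2}$ observations, with responses within $O(n^{-1/2})$ of $q$. Hence $\widehat{\boldsymbol\mu}-\boldsymbol\mu(q)=O_p(n^{-1/4})$.

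The early observations contribute $O_p(\kappa^6)$. For the late ones, write
$$\mathbf x_i-\widehat{\boldsymbol\mu}=\{\mathbf x_i-\boldsymbol\mu(Y_i)\}+\{\boldsymbol\mu(Y_i)-\boldsymbol\mu(q)\}+\{\boldsymbol\mu(q)-\widehat{\boldsymbol\mu}\}.$$
The first terms contribute $O_p(L^{1/2})$, by their conditional variance. The second contribute $O_p(\kappa^5)$, by Step 2. The third contribute $O_p(Ln^{-1/4})=O_p(L^{1/2})$. This proves (9). ■

## Appendix C: Proof of Theorem 2

The second half of the stream decides where the first half is cut. We show that an accurate learner must therefore remember many separate sums halfway through, and then apply Lemma 4.

Translation does not affect $\widehat{\mathbf P}_n$, so we may assume $\mathbb E\mathbf x=\mathbf 0$. Use Lemma 7 with $\mathbf a$ from (C3). Choose $h$ with $\psi_h\ne\psi_{h+1}$, and put $\tau=h/H$.

Let $d\le n^{1/2}$ be a positive integer and let $L=\lfloor n^{1/2}/d\rfloor$. Suppose that, for some $\delta\in(0,1)$,
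$$\Pr(\|\widetilde{\mathbf P}_n-\widehat{\mathbf P}_n\|\ge\delta L^{1/2}/n)\le\delta. \tag{12}$$
By (8), if $L\ge L_0(\delta)$, the event
$$\mathcal B=\{|n\mathbf a^\top\widetilde{\mathbf P}_n\boldsymbol\beta-\Phi|>2\delta L^{1/2}\}$$
has probability at most $2\delta$. We show that a small $\delta$ forces $b\ge cd\log L$. In Steps 1–4, the constants $c,C,c_1,c_2$ do not depend on $\delta,d,n$ or the learner.

**Step 1: bins in the first half.** Let $n_1=\lfloor n/2\rfloor$, and order the first $n_1$ responses as $Y_{(1)}<\cdots<Y_{(n_1)}$. Independently of everything else, draw $u_0$ uniformly from the $L$ consecutive integers starting at $\lfloor\tau n_1\rfloor$. Put $u_j=u_0+jL$. For $j=1,\ldots,d$, *bin $j$* consists of the first-half observations with ranks in $(u_{j-1},u_j]$. The *window* is the union of the bins.

Let $F$ be the distribution function of $Y$. Let $\mathcal E$ be the event that
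$$|F(Y_{(u)})-\tau|\le An^{-1/2}\quad\text{whenever }0\le u-\lfloor\tau n_1\rfloor\le2n^{1/2}.$$
This range of ranks contains every $u_j$. Chebyshev's inequality for the two extreme uniform order statistics lets us fix $A$ with $\Pr(\mathcal E)\ge1/2$.

Let $\mathcal F$ be generated by $\omega$, $u_0$, all first-half responses, and the first-half covariates outside the window. Given $\mathcal F$, the window covariates are independent, with the laws of $\mathbf x$ given $Y=Y_i$. Define
$$W_i^0=W_i-\mathbb E(W_i\mid Y_i),\qquad U_j=\sum_{i\in\text{bin }j}W_i^0,\qquad\mathbf U=(U_1,\ldots,U_d)^\top.$$
On $\mathcal E$, for large $n$, (C2) gives $\mathbb E(U_j^4\mid\mathcal F)\le CL^2$.

**Step 2: each bin boundary can become the cutting point.** For $j=0,\ldots,d$, let $\mathcal C_j$ be the event that $\widehat q_h$ separates the first half exactly after rank $u_j$, and that the window lies within batch slices $h$ and $h+1$. We claim that
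$$\Pr(\mathcal C_j\mid\mathcal F)\ge cn^{-1/2}\quad\text{on }\mathcal E. \tag{13}$$

The first requirement holds if exactly $r_h-u_j$ second-half responses are at most $Y_{(u_j)}$. This count is binomial, with success probability $\tau+O(n^{-1/2})$ and mean $r_h-u_j+O(n^{1/2})$. By Stirling's formula, the required value has probability at least $cn^{-1/2}$.

If the first requirement holds and the second fails, then at least $n/H-O(n^{1/2})$ second-half responses fall in $[Y_{(u_0)},Y_{(u_d)}]$. This interval has probability $O(n^{-1/2})$. Hoeffding's inequality bounds the chance of that event by $e^{-cn}$, which proves (13).

The events $\mathcal C_j$ are disjoint. For given data, at most one value of $u_0$ permits any of them. Since $\mathcal B$ is independent of $u_0$, we have $\sum_j\Pr(\mathcal B\cap\mathcal C_j)\le2\delta/L$. With (13) and $n^{1/2}/L\le2d$, this gives
$$\sum_{j=0}^d\mathbb E\{\Pr(\mathcal B\mid\mathcal F,\mathcal C_j)\mid\mathcal E\}\le Cd\delta. \tag{14}$$

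**Step 3: recovering the bin sums.** Given $\mathcal F$, draw for each $j$ a fresh second half from its law conditional on $\mathcal C_j$. Run the learner on it from the state $Z_{n_1}$. This is possible even if the learner uses all past responses, since the first-half responses belong to $\mathcal F$. The event $\mathcal C_j$ does not involve the window covariates. Thus the $j$-th completed stream has the law of the original stream given $\mathcal F$ and $\mathcal C_j$.

On this stream,
$$\Phi=\Xi+(\psi_h-\psi_{h+1})(U_1+\cdots+U_j)+R_j,\qquad \Xi=\sum_{i\in\text{window}}W_i(\psi_{h+1}-\boldsymbol\beta^\top\mathbf x_i).$$
The term $R_j$ collects the summands outside the window and the conditional means removed in the $U$'s. It is computable from $\mathcal F$ and the simulated second half. The unknown term $\Xi$ is the same for all $j$.

Let $Q_j=(n\mathbf a^\top\widetilde{\mathbf P}_n\boldsymbol\beta-R_j)/(\psi_h-\psi_{h+1})$, evaluated on the $j$-th stream. Taking differences cancels $\Xi$, so (14) implies
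$$\sum_{j=1}^d\Pr(|Q_j-Q_{j-1}-U_j|>C\delta L^{1/2}\mid\mathcal E)\le Cd\delta.$$

Let $\widehat U_j$ be $Q_j-Q_{j-1}$ clipped at $\pm\delta^{-1/4}L^{1/2}$. By the fourth moment bound, clipping $U_j$ at this level has mean squared effect at most $C\delta^{1/2}L$. The two clipped variables differ by at most $2\delta^{-1/4}L^{1/2}$ on the exceptional event above, and by at most $C\delta L^{1/2}$ off it. Therefore
$$\mathbb E(\|\widehat{\mathbf U}-\mathbf U\|^2\mid\mathcal E)\le C\delta^{1/2}dL,\qquad\mathbb E(\|\widehat{\mathbf U}\|^2\mid\mathcal E)\le CdL. \tag{15}$$

**Step 4: passage to Gaussian increments.** For each window observation, apply to $W_i$ its conditional distribution function given $Y_i$, with independent randomization at atoms. Then apply the standard normal quantile function. Given $\mathcal F$, the resulting variables $\xi_i$ are independent and standard normal. On $\mathcal E$,
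$$\mathbb E(W_i^0\xi_i\mid\mathcal F)\ge c_1>0. \tag{16}$$
To see this, take a conditionally independent copy $(W_i',\xi_i')$. By monotonicity, twice the left side equals $\mathbb E(|W_i-W_i'||\xi_i-\xi_i'|\mid\mathcal F)$. Conditions (C2) and (C3) and the Paley–Zygmund inequality give $|W_i-W_i'|\ge c$ with conditional probability at least $c$. For a small constant $c'$, the event $|\xi_i-\xi_i'|<c'$ has probability at most $c/2$. This proves (16).

Divide the times $1,\ldots,n_1$ into $L$ consecutive blocks, each of length at least $n_1/(2L)$. Call the pair $(j,t)$ *occupied* if block $t$ contains an observation of bin $j$. The ranks form a uniform permutation independent of $\mathcal E$ and $u_0$. Given $\mathcal E$, each pair is thus occupied with probability at least $1-\{1-1/(2L)\}^L>1/3$.

Define $\mathbf g_t\in\mathbb R^d$ as follows. If $(j,t)$ is occupied, its $j$-th entry is $\xi_i$ for the first observation of bin $j$ in block $t$. Otherwise the entry is a fresh standard normal variable. Put $\mathbf G=\sum_{t\le L}\mathbf g_t$. Conditional independence and (16) give
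$$\mathbb E(\mathbf U^\top\mathbf G\mid\mathcal E)\ge c_1dL/3,\qquad\mathbb E(\|\mathbf G\|^2\mid\mathcal E)=dL.$$
By (15) and the Cauchy–Schwarz inequality, we can now fix $\delta$ so small that $\mathbb E(\widehat{\mathbf U}^\top\mathbf G\mid\mathcal E)\ge c_1dL/6$.

Given $(Z_{n_1},\mathcal F)$, the vector $\widehat{\mathbf U}$ depends only on the simulated second halves, so it is independent of $\mathbf G$. We may therefore replace $\mathbf G$ by $\mathbb E(\mathbf G\mid Z_{n_1},\mathcal F)$ in the last expectation. Another use of the Cauchy–Schwarz inequality and (15) gives a constant $c_2>0$ with
$$\mathbb E\{\|\mathbb E(\mathbf G\mid Z_{n_1},\mathcal F)\|^2\mid\mathcal E\}\ge c_2dL. \tag{17}$$

Let $D_t$ consist of $\mathbf g_t$ and the window covariates in block $t$. Given $\mathcal F$, the $D_t$ are independent and $\mathbf g_t\sim N(\mathbf 0,\mathbf I_d)$. The state after block $t$ is a function of $D_t$ and the state before it. Lemma 4 applies conditionally with $T=L$, and (17) yields
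$$c_2d\le(2b+2d)/\log L.$$
Enlarge $L_0$ so that $\log L_0\ge4/c_2$. We have proved that (12) and $L\ge L_0$ imply
$$b\ge c_2d(\log L)/4. \tag{18}$$

**Step 5: choice of $d$.** Put $\Lambda=\log(n^{1/2}/b)$ and $d=\lceil16b/(c_2\Lambda)\rceil$. If $b\le cn^{1/2}$ with $c$ small enough, then $d\le b$, $L\ge L_0$ and $\log L\ge\Lambda/2$. The right side of (18) is then at least $2b$, so (12) is false. Finally,
$$L\ge n^{1/2}/(2d)\ge cn^{1/2}\min(1,\Lambda/b).$$
Substituting this in the negation of (12) completes the proof. ■

## Appendix D: Proof of Proposition 5

Compute the centers as in Algorithm 1, with $\nu_k=1$. For each $h<H$, store individually all observations of the epochs below $k_0$. In each later epoch $k$, store those with $|Y_i-\bar q_k|\le2^{-k}\kappa^2$. For the observations below these intervals, keep only a count and a covariate sum. Also keep the overall first and second moments.

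By Lemma 6 and $\widehat q_h-q_h=O_p(n^{-1/2})$, all these intervals contain $\widehat q_h$ with probability tending to one. In that case the $r_h$ smallest responses consist of those counted below the intervals, together with the required number of smallest stored ones. This determines $\mathbf s_h$.

Each center is independent of its epoch, and the density of $Y$ is bounded. The expected number of stored observations is thus $O(\kappa^6+n^{1/2}\kappa^2)$. A cap of $n^{1/2}\kappa^3$ observations is exceeded with vanishing probability.

Truncate the stored data and the summands to $[-n,n]$, and round them to precision $n^{-\alpha-4}$. Each number then takes $O(\log n)$ bits. With probability tending to one, no covariate is truncated, every $\widehat q_h$ lies in $(-n+1,n-1)$, and all responses are at least $n^{-3}$ apart. Rounding then leaves the slices unchanged and alters the averages in (2) by $O_p(n^{-\alpha})$. The Lipschitz property of the eigenprojection finishes the proof. ■
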